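# Bubble clusters in non-local Allen-Cahn systems: A sharp symmetry threshold and the spreading of small bubbles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize the Ginzburg-Landau energy with the symmetric multi-obstacle potential in $\mathbb R^d$, $d\ge2$, at fixed interface width $\varepsilon$ and with $n$ prescribed volumes. For every $n\ge2$ we prove that a minimizer is radially symmetric if and only if the total volume is at most $m_*\varepsilon^d$. The constant $m_*$ is explicit and depends only on $d$. Up to this threshold the minimizer is unique modulo translations and is given in closed form. If one of two bubbles has a fixed volume above the threshold and the other volume tends to zero, the small bubble spreads over the whole wall of the large one, and we determine its limiting profile. In a flat film, a third phase of sufficiently small volume spreads indefinitely if $d\ge3$, but never does so if $d=2$.

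**Key words:** Allen-Cahn systems, multi-obstacle potential, volume constraints, bubble clusters, symmetry breaking, Nash's inequality.

**AMS subject classification.** 35J50, 35R35, 49J40, 49Q20, 82B24

## 1 Introduction

In a phase field description of a cluster of $n$ soap bubbles, the films are replaced by layers whose width is proportional to a parameter $\varepsilon$. The unknowns are the fractions $u_1,\dots,u_n$ of the bubbles and the fraction $u_0$ of the surrounding phase. They are non-negative and add up to one. Blank, Garcke, Sarbu and Styles [3] analyzed the volume preserving Allen-Cahn system with a multi-obstacle potential and computed double and triple bubbles as its steady states, see also [8]. In this paper we ask what the clusters of least energy look like in that model when $\varepsilon$ is kept fixed.

We take the potential used in the computations of [3], for which the interaction matrix is the identity, and we work in $\mathbb R^d$, $d\ge2$. Measuring lengths in units of $\varepsilon$, and hence volumes in units of $\varepsilon^d$, and giving the pure phases zero energy, we obtain
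$$E(\mathbf u):=\frac12\int_{\mathbb R^d}\sum_{i=0}^n\Big(|\nabla u_i|^2+u_i(1-u_i)\Big),\qquad w:=\sum_{i=1}^nu_i,\quad u_0:=1-w. \tag{1}$$
Let $\mathcal G$ be the set of all $\mathbf u=(u_1,\dots,u_n)$ with $u_i\in H^1\cap L^1(\mathbb R^d)$, $u_i\ge0$ and $w\le1$. Let $\mathcal G^{\mathbf m}:=\{\mathbf u\in\mathcal G\mid\int\mathbf u=\mathbf m\}$, and let $M:=\sum_i m_i$ be the total volume. We study the problem

$(\mathbf M_{\mathbf m})$ *Find $\mathbf u\in\mathcal G^{\mathbf m}$ such that $E(\mathbf u)=e(\mathbf m):=\inf_{\mathcal G^{\mathbf m}}E$.*

The sharp interface counterpart was solved for two bubbles in $\mathbb R^3$ in [9] and in further cases in [13]. Recent preprints announce a solution for all $n\le d+1$, see [14, 15]. Energies such as (1) are related to perimeter by $\Gamma$-convergence [2], but this gives no information on volumes of order $\varepsilon^d$. For smooth potentials, Maggi and Restrepo [11] treat one bubble in $\mathbb R^d$ with small $\varepsilon$. They use a nonlinear volume functional, since the infimum under the linear constraint is zero. In [1] sharp clusters are used to produce critical points of Allen-Cahn systems on manifolds. Steady states of the scalar obstacle energy on a disk are studied in [7]. To our knowledge, minimizers with two or more bubbles have not been identified before at fixed $\varepsilon$.

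We prove three results, none of which has an analogue for sharp interfaces.

* For $n\ge2$ a minimizer is radially symmetric exactly when $M\le m_*$, where $m_*\approx13.2$ for $d=2$ and $m_*\approx67.8$ for $d=3$. The threshold depends neither on $n$ nor on the volume ratios. Up to the threshold all bubbles occupy the same ball (Theorem 3.2).
* If $n=2$, $m_1>m_*$ is fixed and $m_2\to0$, the small bubble does not shrink to a point. It coats the large bubble with an explicit non-radial profile (Theorem 4.1).
* In a flat film a third phase needs a positive minimal volume in order to concentrate if $d\ge3$, but not if $d=2$ (Theorem 5.1).

The solution for $M\le m_*$ is a short consequence of the sharp Nash inequality of Carlen and Loss [6]. The converse requires an analysis of stable radial steady states with arbitrarily many phases. In the second result the profile is selected only at third order in $m_2$, by thin layers along the free boundaries.

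In Section 2 we prove existence, regularity and compactness of the support. Section 3 is concerned with radial symmetry. Double bubbles with one small volume are treated in Section 4, and the flat film in Section 5.

## 2 Existence theory

We write $L:=\Delta+1$, $q(f,g):=\int(\nabla f\cdot\nabla g-fg)$ and $q(f):=q(f,f)$. On $\mathcal G^{\mathbf m}$ we have
$$E(\mathbf u)=M+\tfrac12Q(\mathbf u,\mathbf u),\qquad Q(\mathbf u,\mathbf z):=\sum_{i=1}^nq(u_i,z_i)+q\Big(\sum_{i=1}^n u_i,\sum_{i=1}^n z_i\Big). \tag{2}$$
We call $\mathbf u\in\mathcal G^{\mathbf m}$ a *steady state* if $Q(\mathbf u,\mathbf z-\mathbf u)\ge0$ for all $\mathbf z\in\mathcal G^{\mathbf m}$. Minimizers are steady states because $\mathcal G^{\mathbf m}$ is convex. Phases of volume zero can always be omitted. As in [3], we begin by introducing Lagrange multipliers.

**Lemma 2.1** *Let $\mathbf u$ be a steady state with positive volumes. Then $\mathbf u$ has compact support and lies in $W^{2,p}$ for all $p<\infty$. Set $S=S(x):=\{i\ge1\mid u_i(x)>0\}$. There are constants $\kappa_1,\dots,\kappa_n>0$ such that a.e. in $\{w<1\}$*
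$$Lw=W_S:=\frac{\sum_{i\in S}\kappa_i}{1+|S|},\qquad Lu_i=\kappa_i-W_S\ \ (i\in S),\qquad Lu_i=0\le\kappa_i-W_S\ \ (i\notin S). \tag{3}$$

Proof: For the translate $\mathbf u^h=\mathbf u(\cdot+h)$ we have
$$Q(\mathbf u^h-\mathbf u,\mathbf u^h-\mathbf u)=-2Q(\mathbf u,\mathbf u^h-\mathbf u)\le0.$$
Hence $\|\nabla(\mathbf u^h-\mathbf u)\|_2\le C\|\mathbf u^h-\mathbf u\|_2\le C|h|$, and so $\mathbf u\in H^2$.

The function $\mathbf m'\mapsto\inf\{Q(\mathbf u,\mathbf z-\mathbf u)\mid\mathbf z\in\mathcal G^{\mathbf m'}\}$ is convex on $(0,\infty)^n$ and vanishes at $\mathbf m$. It is therefore finite and has a subgradient $-\boldsymbol\kappa$ at $\mathbf m$. Thus
$$Q(\mathbf u,\mathbf z-\mathbf u)+\boldsymbol\kappa\cdot\int(\mathbf z-\mathbf u)\ge0\qquad\text{for all }\mathbf z\in\mathcal G.$$
Take $\mathbf z=\mathbf u+\eta(\boldsymbol\zeta-\mathbf u)$, where $\boldsymbol\zeta$ is a pure phase and $\eta\in C_c^\infty$ satisfies $0\le\eta\le1$. Put $\kappa_0:=1$. We find that a.e. the minimum $\Lambda$ of the numbers $\kappa_i-Lu_i$, $0\le i\le n$, is attained at every $i$ with $u_i>0$. Since $Lu_i=0$ a.e. on $\{u_i=0\}$ and $\sum_{i=0}^nLu_i=1$, we obtain
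$$\sum_{i\ge0:\,u_i>0}(\kappa_i-\Lambda)=1.$$
Where $u_0>0$ we have $\Lambda=Lw$, and (3) follows. Moreover $\Lambda$ takes only finitely many values, so $\Delta\mathbf u$ is bounded. Hence $\mathbf u$ is in $W^{2,p}_{loc}$ and globally Lipschitz. Being integrable, it tends to zero at infinity.

Suppose that $\kappa_i\le0$, and let $O$ be the unbounded component of $\{w<1\}$. By (3) the function $f=u_i+w\ge0$ satisfies $Lf\le0$ in $O$. By the strong maximum principle either $f>0$ or $f\equiv0$ in $O$. The first case is excluded by testing with the first Dirichlet eigenfunction of a large ball in $O$. In the second case $\partial O=\emptyset$, because $w=1$ on $\partial O$. Then $w\equiv0$, a contradiction. So $\kappa_i>0$.

Consequently there is $c>0$ with $\Delta w\ge c$ on $\{w>0\}$ outside a large ball. If $|x_0|$ is large and $w(x_0)>0$, the maximum principle for $w-\frac c{2d}|x-x_0|^2$ in $\{w>0\}\cap B_1(x_0)$ gives $\sup_{B_1(x_0)}w\ge\frac c{2d}$. As $w\to0$ at infinity, the support is compact. □

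In particular, a steady state is a stationary solution of the evolution problem in [3] on every domain containing its support. Next we show that two clusters attract each other when they touch.

**Lemma 2.2** *Let $\mathbf u$ and $\tilde{\mathbf u}$ be non-zero steady states. Then some translate $\mathbf z$ of $\tilde{\mathbf u}$ satisfies $\mathbf u+\mathbf z\in\mathcal G$ and $E(\mathbf u+\mathbf z)<E(\mathbf u)+E(\tilde{\mathbf u})$.*

Proof: Start from a position in which the open sets $\{w>0\}$ and $\{\tilde w>0\}$ meet, and translate the second along a ray. Let $s_0$ be the supremum of the distances for which they meet. At $s_0$ they are disjoint, so each function vanishes on the support of the other. By uniform continuity there is a position near $s_0$ in which the sets meet and both functions are at most $\frac12$ on the intersection. For this translate $\mathbf u+\mathbf z\in\mathcal G$, and
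$$E(\mathbf u+\mathbf z)-E(\mathbf u)-E(\mathbf z)=-\sum_i\int z_i\,L(u_i+w)<0.$$
Here we used that by (3) $L(u_i+w)$ is positive a.e. on $\{0<w<1\}$ and zero a.e. on $\{w=0\}$. □

**Theorem 2.1** *Let $\mathbf m\in(0,\infty)^n$, and let $\mathbf u^k\in\mathcal G$ satisfy $\int\mathbf u^k\to\mathbf m$ and $E(\mathbf u^k)\to e(\mathbf m)$. After translations, a subsequence converges in $L^1\cap L^2$ to a solution of $(\mathbf M_{\mathbf m})$.*

Proof: We use concentration-compactness [10], and we first record three properties of $e$.

a) $e(\mathbf m)<M$ for $\mathbf m\ne0$. Take $u_i=m_i\zeta$ with a widely spread $\zeta\ge0$ such that $\int\zeta=1$ and $q(\zeta)<0$.

b) $e$ is continuous on $(0,\infty)^n$. To pass from $\mathbf m$ to $\mathbf m'$, replace $u_i$ by $\frac{m_i'}{s^dm_i}u_i(\cdot/s)$, where $s^d=\max_i m_i'/m_i$.

c) $e$ is subadditive. By a cut-off and the correction in b), it suffices to use compactly supported competitors, and these can be placed far apart.

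The sequence is bounded in $H^1\cap L^1$. By (2) and a), no subsequence tends to zero in $L^2$. By Lions' vanishing lemma, suitable translates have a weak limit $\mathbf u\ne0$. Let $\mathbf m'$ be its volumes. If $\mathbf m'=\mathbf m$, the convergence is strong in $L^1\cap L^2$ and $\mathbf u$ is a minimizer.

Otherwise we cut off in annuli which tend slowly to infinity. This gives remainders $\mathbf r^k\in\mathcal G$ with
$$\int\mathbf r^k\to\mathbf m-\mathbf m',\qquad E(\mathbf u^k)=E(\mathbf u)+E(\mathbf r^k)+o(1).$$
If $\mathbf r^k\to0$ in $L^2$, then (2) and a) give $e(\mathbf m)>e(\mathbf m')+e(\mathbf m-\mathbf m')$, contrary to c). So we can split off a second limit $\tilde{\mathbf u}\ne0$ with volumes $\mathbf m''$ and remainders $\tilde{\mathbf r}^k$. By b) and c),
$$E(\mathbf u)+E(\tilde{\mathbf u})+\lim E(\tilde{\mathbf r}^k)=e(\mathbf m)\le e(\mathbf m'+\mathbf m'')+\lim E(\tilde{\mathbf r}^k).$$
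Hence $E(\mathbf u)+E(\tilde{\mathbf u})\le e(\mathbf m'+\mathbf m'')\le e(\mathbf m')+e(\mathbf m'')$. Both limits are therefore minimizers, and the first inequality contradicts Lemma 2.2. □

## 3 The threshold for radial symmetry

### 3.1 Notation

Let $r=|x|$, and let $J$ be the regular radial solution of $LJ=0$ with $J(0)=1$. Let $R_*$ be the first positive zero of $J'$, which is the first positive zero of the Bessel function $J_{d/2}$. Then $J(R_*)<0$. With $B_*:=B_{R_*}(0)$ we define
$$\varphi:=\frac{1}{|B_*|}\Big(1-\frac{J}{J(R_*)}\Big)\chi_{B_*},\qquad m_*:=\frac1{\varphi(0)}=\frac{|B_*|\,|J(R_*)|}{1+|J(R_*)|}. \tag{4}$$
The function $\varphi$ is non-negative and radially non-increasing, and $\int\varphi=1$.

For $\rho>0$ let $\psi_\rho$ be the radial solution of $L\psi_\rho=1$ in $r>0$ with $\psi_\rho(\rho)=\psi_\rho'(\rho)=0$. Then $h_\rho:=-\psi_\rho'$ solves
$$h''+\frac{d-1}rh'+\Big(1-\frac{d-1}{r^2}\Big)h=0 \tag{5}$$
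with $h_\rho(\rho)=0$ and $h_\rho'(\rho)=-1$. The only solutions of (5) which are bounded near $0$ are the multiples of $J'$. We denote by $\underline R$ the largest zero of $h_R$ in $(0,R)$, and we put $\underline R=0$ if there is none. By Sturm's separation theorem,
$$h_\rho(r)>0\qquad\text{if } \underline R\le r<\rho<R\text{ and } r>0. \tag{6}$$

### 3.2 Stable radial steady states

We call a steady state *stable* if $q(\zeta)\ge0$ whenever $0\le i<j\le n$, $\zeta\in C_c^\infty(\{u_i>0\}\cap\{u_j>0\})$ and $\int\zeta=0$. Minimizers are stable, since a small multiple of $\pm\zeta$ can be moved from phase $j$ to phase $i$.

**Theorem 3.1** *Let $\mathbf u$ be a stable radial steady state with positive volumes, and let $R$ be the outer radius of its support. Then one of the following holds.*

*i) $\mathbf u=\mathbf m\varphi$.*

*ii) $\underline R>0$, only one bubble $i$ is present in $r\ge\underline R$, and $u_i=\psi_R/\psi_R(\underline R)$ on $[\underline R,R]$.*

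Proof: We follow the solution inwards and show that no phase can disappear before $r=\underline R$.

*Step 1: Local structure.* Let $\rho>0$ satisfy $w(\rho)<1$, and put $P:=S(\rho)$. Let $T$ be the set of bubbles $i\notin P$ which do not vanish identically on any interval $(\rho-\delta,\rho)$. We claim that $S=P\cup T$ on such an interval, and that
$$\kappa_i>W_{P\cup T}\quad\text{for }i\in T,\qquad W_{P\cup T}>W_P\quad\text{if }T\neq\emptyset. \tag{7}$$

For small $\delta$ we have $w<1$ and $P\subset S\subset P\cup T$ on $(\rho-\delta,\rho)$. On this interval a function with zero Cauchy data at $\rho$ has the representation $f(r)=\int_r^\rho K(r,s)Lf(s)\,ds$, with $K>0$ for $r<s$. This applies to $u_i$ for $i\in T$, because $u_i\ge0$ is $C^1$.

Let $W^*$ be the zero of the strictly increasing function
$$s\mapsto s-\sum_{i\in P}(\kappa_i-s)-\sum_{i\in T}(\kappa_i-s)_+ .$$
Since $W_S=\sum_{i\in S}(\kappa_i-W_S)$, we have $W_S\le W^*$. For $i\in T^+:=\{i\in T\mid\kappa_i\ge W^*\}$ it follows that $Lu_i\ge0$. By the representation and the definition of $T$, we get $u_i>0$ on the whole interval. Therefore
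$$L\sum_{i\in T\setminus T^+}u_i=W_S-\sum_{i\in P\cup T^+}(\kappa_i-W_S)=(1+|P|+|T^+|)(W_S-W^*)\le0 .$$
So this non-negative sum vanishes, and $T=T^+$. Hence $S=P\cup T$ and $W_S=W^*$. For $i\in T$ we have $\kappa_i>W^*$, as $u_i\not\equiv0$. Finally $(1+|P|)(W^*-W_P)=\sum_{i\in T}(\kappa_i-W^*)$. This proves the claim.

*Step 2: Continuation.* Step 1 applies at $\rho_1:=R$ with $P=S_0:=\emptyset$. Suppose that it has been applied at $\rho_1>\dots>\rho_k>\underline R$ and has produced sets $S_1\subsetneq\dots\subsetneq S_k$, with $S=S_l$ on $(\rho_{l+1},\rho_l)$ for $l<k$. Let $(\rho,\rho_k)$ be the maximal interval in $(\underline R,\rho_k)$ on which $w<1$ and $S=S_k$.

Write $\psi_l,h_l$ for $\psi_{\rho_l},h_{\rho_l}$, extended by zero to $r\ge\rho_l$. By (3), on $(\rho,R)$ we have
$$w=\sum_{l=1}^ka_l\psi_l,\qquad u_i=c_i\psi_l-\sum_{j>l}a_j\psi_j\quad\text{for } i\in S_l\setminus S_{l-1}. \tag{8}$$
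Here $a_l=W_{S_l}-W_{S_{l-1}}$ and $c_i=\kappa_i-W_{S_l}$, and these are positive by (7).

Assume that $\rho>\underline R$. Then $w'(\rho)<0$ by (6), and hence $w(\rho)<1$. For $j>l$ the Wronskian $r^{d-1}(h_j'h_l-h_jh_l')$ is constant for $r<\rho_j$, and its value at $\rho_j$ is negative. Thus, for $i\in S_l\setminus S_{l-1}$, the function
$$-\frac{u_i'}{h_l}=c_i-\sum_{j>l}a_j\frac{h_j}{h_l}$$
is non-decreasing on $[\rho,\rho_l)$ and positive near $\rho_l$. If $u_i(\rho)=0$, then $u_i'(\rho)=0$. So $u_i'\le0$ and $u_i'\not\equiv0$ on $[\rho,\rho_l]$, which contradicts $u_i(\rho_l)=0$. Hence $S(\rho)=S_k$.

Step 1 now applies at $\rho_{k+1}:=\rho$, and $T\ne\emptyset$ by maximality. This can happen only finitely often. So (8) holds on all of $(\underline R,R)$ for some $k\le n$.

*Step 3: The case $\underline R=0$.* The function $-w'=\sum a_lh_l$ is bounded and each term is non-negative. So each $h_l$ is a multiple of $J'$ on $(0,\rho_l)$ and has no zero there. It follows that $k=1$ and $R=R_*$, and (8) gives i).

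*Step 4: The case $\underline R>0$.* All phases in $S_1\cup\{0\}$ are positive on $(\underline R,R)$. We claim that at most one of them is positive at $\underline R$. Otherwise two are positive on some interval $(\underline R-\delta,R)$. A function $\zeta=g(r)x_1/r$ has mean zero, and $q(\zeta)$ is a positive multiple of
$$\int\Big(g'^2+\Big(\frac{d-1}{r^2}-1\Big)g^2\Big)r^{d-1}dr .$$
This form vanishes for $g=h_R\chi_{(\underline R,R)}$. As this function has a corner at $\underline R$, it does not minimize the form on $H_0^1(\underline R-\delta,R)$. The form thus takes negative values, contrary to stability.

On the other hand, $u_i(\underline R)>0$ for each $i\in S_1$. This is clear if $k=1$. If $k\ge2$, it follows from $u_i'(\underline R)=\sum_{j\ge2}a_jh_j(\underline R)\ne0$. Hence $S_1=\{i\}$ and $w(\underline R)=1$. Then $w'(\underline R)=0$, so $k=1$ by (6) and (8). This is ii). □

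When $\underline R>0$ we denote by $U^R$ the radial function which equals $1$ for $r\le\underline R$, equals $c\psi_R$ on $[\underline R,R]$ with $c:=1/\psi_R(\underline R)$, and vanishes for $r\ge R$. Evaluating $LU^R=c$ at $\underline R$ gives $1-c=c\,h_R'(\underline R)>0$. Hence $0<c<1$.

### 3.3 The threshold

**Theorem 3.2** *Let $d\ge2$ and $\mathbf m\in(0,\infty)^n$.*

*i) If $M\le m_*$, the solutions of $(\mathbf M_{\mathbf m})$ are exactly the translates of $\mathbf m\varphi$, and*
$$e(\mathbf m)=M-\frac{M^2+\sum_im_i^2}{2|B_*|}.$$

*ii) If $M>m_*$ and $n\ge2$, no solution of $(\mathbf M_{\mathbf m})$ is radially symmetric about any point.*

Proof: i) Carlen and Loss [6], see also [4], determined the best constant in Nash's inequality $\|f\|_2^{2+4/d}\le C_d\|\nabla f\|_2^2\|f\|_1^{4/d}$. They showed that equality holds precisely for multiples of translates of dilates of $\varphi$.

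For $f\ge0$ with $\int f=1$ this gives $q(f)\ge C_d^{-1}X^{1+2/d}-X$, where $X=\|f\|_2^2$. The right-hand side has a unique minimum point. So $q$ is minimized exactly by the translates of one normalized dilate of $\varphi$. For a minimizer, $Lf$ is constant on $\{f>0\}$, so this dilate is $\varphi$ itself. As $q(\varphi)=-1/|B_*|$, we obtain for all $f\geq0$
$$q(f)\ge-\frac1{|B_*|}\Big(\int f\Big)^2,$$
with equality only for multiples of translates of $\varphi$.

We apply this in (2) to each $u_i$ and to $w$. This gives the asserted value as a lower bound. It is attained by $\mathbf m\varphi$, which is admissible because $M\varphi(0)\le1$. In the case of equality, the supports of $u_i$ and of $w$ are balls of radius $R_*$, and the former lie in the latter. So all centres coincide.

ii) Let $\mathbf u$ be a radial minimizer. As $M\varphi(0)>1$, case ii) of Theorem 3.1 holds. With $U=U^R$ and the unit vectors $\mathbf e_0,\dots,\mathbf e_n$ we can write
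$$(u_0,\dots,u_n)=\mathbf e_i+(1-U)(\mathbf e_0-\mathbf e_i)+\mathbf z,$$
where $\mathbf z$ is radial and vanishes for $r\ge\underline R$. We have $z_j\ge0$ for $j\ne i$, and $z_i<0$ wherever $\mathbf z\ne0$. Since $n\ge2$, $\mathbf z\not\equiv0$.

Let $R'\le\underline R$ be the outer radius of the support of $\mathbf z$. Replace $\mathbf z$ by a translate $\tilde{\mathbf z}$, moved by a distance slightly larger than $\underline R-R'$. Where $1-U$ and $\tilde{\mathbf z}$ are both non-zero, both are small. So the new function is admissible, and it has the same volumes. Only the mixed term of the quadratic energy changes, and the change is
$$q(1-U,\tilde z_0-\tilde z_i)=-(1-c)\int_{\{\underline R<r<R\}}(\tilde z_0-\tilde z_i)<0 .$$
This contradicts minimality. □

**Remark 3.1** Minimizers are $C^1$ by Lemma 2.1. For $n\le d-1$ a theorem of Mariş [12, Theorem 2] therefore shows that each minimizer is radially symmetric with respect to an affine subspace of dimension $n-1$. In $\mathbb R^3$, least energy double bubbles are thus always axially symmetric, and they are spherically symmetric exactly for $M\le m_*$.

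## 4 Double bubbles with one small volume

### 4.1 The single bubble

We write $e_1(m)$ for the minimal energy when $n=1$.

**Lemma 4.1** *Let $n=1$ and $m>m_*$.*

*i) Up to translations the minimizer is unique. It equals $U_m:=U^R$, where $R$ depends smoothly on $m$.*

*Let $\mathcal D:=\{\underline R<r<R\}$ be its diffuse interface.*

*ii) If $f\in H^1_0(\mathcal D)$ and $\int f=0$, then $q(f)\ge0$. Equality holds only for $f=\xi\cdot\nabla U_m$, $\xi\in\mathbb R^d$.*

*iii) There is a unique radial $V\in H_0^1(\mathcal D)$ such that $\int V=1$ and $LV$ equals a constant $\beta=\beta(m)$ in $\mathcal D$. We have $\beta>0$, $V>0$ in $\mathcal D$, $V'\ne0$ on $\partial\mathcal D$, and $V=\partial_mU_m$.*

Proof: We first consider $U^R$ for an arbitrary $R$ with $\underline R>0$. As in [6] we compare with a Neumann problem. The function $\psi_R-1$ solves $Lf=0$ in $\mathcal D$ with zero Neumann data. It has mean zero and is strictly monotone, so it changes sign once. It is therefore the first non-constant radial Neumann eigenfunction. Since it does not vanish at $r=R$, $q$ is positive definite on the radial functions of mean zero in $H_0^1(\mathcal D)$.

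For spherical harmonics of degree one, $h_R>0$ is the ground state, and $q$ vanishes on it. For higher degrees $q$ is then positive definite. This proves ii) for $U^R$.

It follows that $q$ has a unique critical point $V$ among the radial functions in $H^1_0(\mathcal D)$ with integral one, and that $V$ is the minimizer. We have $q(V)=-\beta$. Since $q(h_R\chi_{\mathcal D})=-(d-1)\int_{\mathcal D} h_R^2/r^2<0$, we get $\beta>0$. The derivative $V'$ solves (5). It is not a multiple of $h_R$, because $V$ vanishes at both ends. By Sturm's theorem $V'$ has exactly one zero in $[\underline R,R]$, and this zero is interior. So $V>0$ in $\mathcal D$ and $V'\neq0$ on $\partial\mathcal D$.

By Sturm's theorem and the implicit function theorem, the radii $R$ with $\underline R>0$ form an open interval, on which $\underline R$ is smooth. The function $\partial_RU^R$ is radial and lies in $H^1_0(\mathcal D)$. It has slope $-c$ at $r=R$, and $L\partial_RU^R$ is constant in $\mathcal D$. Subtracting a multiple of $V$ and using ii), we see that it is a multiple of $V$. By the sign of the slope the multiple is positive. Hence $\frac{d}{dR}\int U^R>0$.

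Finally, the Schwarz rearrangement of a minimizer is a minimizer. By Theorem 3.1 it equals some $U^R$, and $R$ is determined by $m$. Since $\nabla U^R\ne0$ on $\{0<U^R<1\}$, the equality case of the Pólya-Szegő inequality [5] shows that the minimizer is a translate of $U^R$. □

For $U=U_m$ we extend $V$ by zero and set
$$v_\xi:=V+\xi\cdot\nabla U,\qquad \xi_*:=\inf_{\mathcal D}\frac{V}{|\nabla U|}>0 .$$
Then $Lv_\xi=\beta$ in $\mathcal D$ and $\int v_\xi=1$. Moreover $v_\xi\ge0$ if and only if $|\xi|\le\xi_*$.

Let $\mu:=c$ for $r\ge R$, $\mu:=1-c$ for $r\le\underline R$, and $\mu:=0$ in $\mathcal D$. The inner normal derivative of $v_\xi$ on $\partial\mathcal D$ is $s_\xi=s_0-\mu\,\xi\cdot x/r$, where $s_0=|V'|>0$. We define
$$\Gamma(\xi):=\int_{\partial\mathcal D}\frac{(s_\xi)_+^3}{4\mu},\qquad\text{so that}\quad\Gamma(\xi)=\int_{\partial\mathcal D}\Big(\frac{s_0^3}{4\mu}+\frac{3\mu s_0}{4d}|\xi|^2\Big)\quad\text{for }|\xi|\le\xi_* . \tag{9}$$

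### 4.2 Two auxiliary estimates

**Lemma 4.2** *Let $m>m_*$ and $\eta\in(0,1)$. There is $\sigma>0$ with the following property. Let $U$ and $\mathcal D$ belong to a volume $\bar m$ with $|\bar m-m|\le\sigma$, and let $N_\sigma:=\{\operatorname{dist}(\cdot,\partial\mathcal D)<\sigma\}$. If $f\in H^1\cap L^1$ satisfies $\int f=0$, $\int f\nabla U=0$ and $\|f\|_2\le\sigma$, then*
$$q(f)+\eta\int_{\mathbb R^d\setminus\mathcal D}|f|\ge(1-\eta)\int_{N_\sigma}|\nabla f|^2+\sigma\|f\|_{H^1}^2 .$$

Proof: Suppose that the inequality fails for $\sigma_k\to0$, annuli $\mathcal D_k$ and functions $f_k$. Then $g_k:=f_k/\|f_k\|_2$ satisfies
$$\int_{\mathbb R^d\setminus N_{\sigma_k}}|\nabla g_k|^2+\eta\int_{N_{\sigma_k}}|\nabla g_k|^2+\frac\eta{\sigma_k}\int_{\mathbb R^d\setminus\mathcal D_k}|g_k|\le1+\sigma_k\|g_k\|_{H^1}^2 .$$
So $g_k$ is bounded in $H^1$. Outside $\mathcal D_k$ it tends to zero in $L^1$, and by interpolation also in $L^2$. A subsequence therefore converges in $L^1\cap L^2$ to some $g\in H_0^1(\mathcal D)$, where $\mathcal D$ now belongs to $m$. The limit satisfies $\|g\|_2=1$, $\int g=0$, $\int g\nabla U_m=0$ and $q(g)\le0$. This contradicts Lemma 4.1 ii). □

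The next lemma describes the layers along $\partial\mathcal D$. For constants $\mu,K>0$ and $a,b\in H^1(-K,K)$ let
$$P(a,b):=\int_{-K}^K\Big(a'^2+\tfrac34b'^2\Big)dy+2\mu\int_{-K}^0a\,dy .$$
For $s>0$ put $y_0:=-\frac{3s}{2\mu}$ and $y_1:=\frac s{2\mu}$. On $[y_0,y_1]$ define
$$a_s:=\tfrac\mu8(y-y_0)^2-\tfrac\mu2y_+^2,\qquad b_s:=\tfrac\mu4(y-y_0)^2-sy_+,$$
and extend both functions continuously by constants. If $K\ge3s/\mu$, a direct computation gives
$$b_s\ge0,\qquad 2a_s+\mu y_+^2-b_s-sy_+=\mu(y-y_1)_+^2,\qquad P(a_s,b_s)-\tfrac32s\,b_s(0)=-\frac{s^3}{4\mu}. \tag{10}$$

**Lemma 4.3** *Let $s\in\mathbb R$, $K\ge3|s|/\mu$, $\theta\ge0$ and $0\le\eta\le\frac12$. Assume that $0\le b\le2a$ on $[-K,0]$ and that $b+sy\le2a+\mu y^2+\theta$ on $[0,K]$. Then*
$$(1-\eta)P(a,b)-\tfrac32s\,b(0)\ge-\frac{s_+^3}{4\mu}-\mu K\theta-9\eta s^2K .$$

Proof: For $s\le0$ the left-hand side is non-negative. Let $s>0$. The functional $G:=P-\frac32s\,b(0)$ is convex. Integration by parts shows that its derivative at $(a_s,b_s)$ in the direction $(a-a_s,b-b_s)$ is
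$$2\mu\int_{-K}^{y_0}a+\frac{3\mu}4\int_{y_0}^{y_1}\big(2a+\mu y_+^2-b-sy_+\big)\ge-\mu K\theta .$$
By (10) we obtain $G\ge-\frac{s^3}{4\mu}-\mu K\theta$. Furthermore,
$$3s\,b(0)\le6s\,a(0)\le\frac{6s}K\int_{-K}^0a+6s\sqrt K\,\|a'\|_2\le P+9s^2K .$$
The expression to be estimated equals $(1-2\eta)G+\eta(P-3s\,b(0))$, and the claim follows. □

### 4.3 The small bubble coats the large one

**Theorem 4.1** *Let $d\ge2$, $n=2$ and $m>m_*$. For $t>0$ let $(u_1^t,u_2^t)$ be any minimizer with volumes $(m,t)$. After suitable rigid motions we have, as $t\to0$,*
$$u_1^t\to U_m,\qquad\frac{u_2^t}t\to V+\xi_*\partial_1U_m\qquad\text{in }H^1(\mathbb R^d).$$
*In particular $|\mathcal D\setminus\{u_2^t>0\}|\to0$. If $\Gamma_*$ denotes the value of (9) for $|\xi|=\xi_*$, then*
$$e(m,t)=e_1\big(m+\tfrac t2\big)+\tfrac t2-\tfrac34\beta\big(m+\tfrac t2\big)t^2-\Gamma_*t^3+o(t^3).$$

Proof: In this proof $U,\mathcal D,V,\beta,\mu$ belong to the volume $\bar m=m+\frac t2$. They converge to the corresponding objects for $m$, and so do $\xi_*$ and $\Gamma$.

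*Step 1: An identity.* For $\mathbf u\in\mathcal G^{(m,t)}$ put $v:=u_2$ and $\bar u:=u_1+\frac v2$. The constraints become
$$\int\bar u=\bar m,\qquad\int v=t,\qquad0\le v\le2\min(\bar u,1-\bar u), \tag{11}$$
and (2) becomes
$$E(\mathbf u)=\big(\bar m+q(\bar u)\big)+\tfrac t2+\tfrac34q(v). \tag{12}$$
Write $\bar u=U+\delta$ and $v=tv_\xi+p$ for some $\xi\in\mathbb R^d$. Then $\int\delta=\int p=0$, and $0\le p\le2|\delta|$ outside $\mathcal D$. Integrating by parts, we find $q(v_\xi)=-\beta$ and
$$q(U,\delta)=\int(c-LU)\delta=\int\mu|\delta|,\qquad q(v_\xi,p)=-\int_{\partial\mathcal D}s_\xi p+\beta\int_{\mathbb R^d\setminus\mathcal D}p .$$
Hence $\mathcal R:=E(\mathbf u)-e_1(\bar m)-\frac t2+\frac34\beta t^2$ satisfies
$$\mathcal R=q(\delta)+\tfrac34q(p)+2\int\mu|\delta|-\tfrac32t\int_{\partial\mathcal D}s_\xi p+\tfrac32\beta t\int_{\mathbb R^d\setminus\mathcal D}p . \tag{13}$$

Let $z$ be the signed distance to $\partial\mathcal D$, positive in $\mathcal D$. On each normal line we take $\mu$ and $s=s_\xi$ at the foot point. For small $z\ge0$,
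$$2\min(U,1-U)=\mu z^2+O(z^3),\qquad v_\xi=sz+O(z^2). \tag{14}$$
Below, the sign $\pm$ means $+$ at the outer sphere and $-$ at the inner sphere.

*Step 2: Upper bound.* Fix $\xi$ with $|\xi|<\xi_*(m)$. For small $t$ we have $v_\xi>0$ in $\mathcal D$ and $s>0$. Let $\chi(z)$ be a cut-off which equals one for $|z|\le z_0$ and vanishes for $|z|\ge2z_0$. Let $\zeta\in C_c^\infty(\{z>2z_0\})$ have integral one. Put
$$\delta=\pm t^2\chi(z)\big(a_s(z/t)+C_1z_+\big)-\alpha\zeta,\qquad p=t^2\chi(z)\,b_s(z/t)-\alpha'\zeta,$$
where $\alpha,\alpha'=O(t^2)$ are chosen so that both integrals vanish.

We check the inequalities in (11). For $z\le0$ they follow from (10). For $z\ge z_0$ they hold when $t$ is small. For $0\le z\le z_0$ we have $v\ge0$, and by (10) and (14)
$$2\min(\bar u,1-\bar u)-v\ge\mu(z-ty_1)_+^2+2C_1t^2z-C(z^3+tz^2).$$
If $z_0$ and $t$ are small, the first term dominates the error for $z\ge2ty_1$. If $C_1$ is large, the second term dominates it for $z\le2ty_1$. So the pair is admissible.

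The functions $\delta,p$ and their first derivatives are $O(t^2)$, except for the normal derivatives in a layer $|z|\le Ct$, which are $O(t)$. Outside $\mathcal D$ both functions are supported in this layer. Thus (13) and (10) give $\mathcal R=-t^3\Gamma(\xi)+O(t^4)$. Letting $|\xi|\to\xi_*$, we conclude that minimizers satisfy
$$\mathcal R\le-\Gamma_*t^3+o(t^3). \tag{15}$$

*Step 3: Lower bound.* Let $\mathbf u$ be a minimizer. By (12), (15) and $q(v)\ge-t$, the single bubble energy of $\bar u$ tends to $e_1(m)$. We translate $\mathbf u$ so that $\|\bar u-U\|_2$ is minimal. Theorem 2.1 and Lemma 4.1 give $\|\delta\|_2\to0$, and the choice of the translation gives $\int\delta\nabla U=0$.

We choose $\xi=\xi_t$ so that $\int p\nabla U=0$. Since $|\int v\nabla U|\le Ct$, the vectors $\xi_t$ are bounded. Since $\|v\|_2^2\le t$, we also have $\|p\|_2\to0$.

Fix a small $\eta>0$ and apply Lemma 4.2 to $\delta$ and $p$. We use $p\le2|\delta|$ outside $\mathcal D$ and drop the last term in (13), which is non-negative. With $C$ independent of $\eta$ and $t$ we obtain
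$$\mathcal R\ge(1-C\eta)\Big[\int_{N_\sigma}\big(|\nabla\delta|^2+\tfrac34|\nabla p|^2\big)+2\int\mu|\delta|\Big]-\tfrac32t\int_{\partial\mathcal D}s_{\xi_t}p+\tfrac34\sigma\big(\|\delta\|_{H^1}^2+\|p\|_{H^1}^2\big).$$
In the bracket we keep only normal derivatives and only the layer $|z|<Kt$, where $K$ is a fixed upper bound for $3|s|/\mu$. In this layer the Jacobian of the normal coordinates is $1+O(t)$.

On almost every normal line write $z=ty$, $\delta=\pm t^2a(y)$ and $p=t^2b(y)$. By (11) and (14), Lemma 4.3 applies with $\theta=O(t)$. Integration over $\partial\mathcal D$ yields
$$\mathcal R\ge-t^3\big(\Gamma(\xi_t)+C\eta+o(1)\big)+\tfrac34\sigma\big(\|\delta\|_{H^1}^2+\|p\|_{H^1}^2\big). \tag{16}$$

*Step 4: Conclusion.* By (15) and (16), $\|\delta\|_{H^1}+\|p\|_{H^1}=O(t^{3/2})$. Let $\xi$ be a limit point of $\xi_t$. Along the corresponding sequence $v/t\to v_\xi$ in $H^1$. So $v_\xi\ge0$, that is, $|\xi|\le\xi_*$.

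As $\eta$ is arbitrary, (15) and (16) also give $\Gamma(\xi)\ge\Gamma_*$. By (9) this forces $|\xi|=\xi_*$. The convergence after rotations and the energy expansion follow.

The limit $V+\xi_*\partial_1U_m$ is positive in $\mathcal D$ away from the positive $x_1$-axis. Convergence in $L^2$ therefore implies $|\mathcal D\setminus\{u_2^t>0\}|\to0$. □

## 5 A third phase in a flat film

We now replace the wall of the large bubble by an infinite flat film. Write $x=(x',x_d)$, and let $\nabla'$ be the gradient in $x'$. Let $\mathcal F_t$ be the set of non-negative pairs $u_1,u_2\in H^1_{loc}(\mathbb R^d)$ with $w\le1$ and $\int u_2=t$ such that, for a.e. $x'$, we have $w\to0$ as $x_d\to-\infty$ and $u_1\to1$ as $x_d\to+\infty$. The excess energy is
$$\mathcal E(\mathbf u):=\int_{\mathbb R^{d-1}}\Big(\frac12\int_{\mathbb R}\sum_{i=0}^2\big(|\nabla u_i|^2+g(u_i)^2\big)\,dx_d-\frac\pi4\Big)dx',\qquad g(z):=\sqrt{z(1-z)}.$$
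On each line, each of $u_0$ and $u_1$ contributes at least $\int_0^1g=\pi/8$. So $\mathcal E$ is well defined and controls $\|\nabla u_2\|_2^2$. With $v=u_2$ and $\bar u=u_1+\frac v2$ we have, whenever $\mathcal E<\infty$,
$$\mathcal E(\mathbf u)=\frac t2+\int_{\mathbb R^{d-1}}B\,dx'+\int\Big(|\nabla'\bar u|^2+\tfrac34|\nabla'v|^2\Big). \tag{17}$$
Here, with a dot denoting $\partial/\partial x_d$,
$$B:=\Theta+\tfrac34\int_{\mathbb R}(\dot v^2-v^2)\,dx_d,\qquad\Theta:=\int_{\mathbb R}\big(\dot{\bar u}-g(\bar u)\big)^2dx_d .$$
The essential point is that the negative part of $B$ is only cubic in $v$.

**Lemma 5.1** *Let $\mathcal E(\mathbf u)<\infty$, and put $a_k(x'):=\int_k^{k+1}v\,dx_d$. Then $B\ge-C\sum_{k\in\mathbb Z}a_k^3$ for a.e. $x'$, with an absolute constant $C$.*

Proof: We work on one line, write $g$ for $g(\bar u)$, and may assume that $B<0$. Then each of $\int\dot v^2$, $\Theta$ and $-B$ is at most $\int v^2$. Let $X:=\sum a_k^2$ and $s:=\max v$. The Poincaré inequality on unit intervals gives $\int v^2\le X+\pi^{-2}\int\dot v^2$. Together with $s^2\le\|v\|_2\|\dot v\|_2$ and the Cauchy-Schwarz inequality this yields
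$$s^2\le\int v^2\le2X,\qquad X^2\le\Big(\int v\Big)\sum a_k^3 . \tag{18}$$
We shall also use
$$v\le2\min(\bar u,1-\bar u)\le4g^2,\qquad g^2\le(\dot{\bar u}-g)^2+2g\dot{\bar u}. \tag{19}$$

Suppose first that $s\ge\frac1{32}$. Then (19) and (18) give $\int v\le4\Theta+\pi\le CX$. Hence $-B\le2X\le C\sum a_k^3$.

Now let $s<\frac1{32}$, and put $I:=\{g(\bar u)>2s\}$. Define $\Phi$ on $[0,1]$ by $\Phi:=2/\big(g+\sqrt{g^2-4s^2}\big)$ where $g>2s$, and by $\Phi:=0$ elsewhere. Then $g\Phi-s^2\Phi^2=1$ where $g>2s$, and
$$\int_0^1\Phi\le\int_{\{g>2s\}}\frac{dz}{\sqrt{z(1-z)-4s^2}}=\pi .$$
By Young's inequality, $\chi_I\le(\dot{\bar u}-g)^2/(4s^2)+\Phi(\bar u)\dot{\bar u}$. Hence
$$|I|\le\pi+\frac\Theta{4s^2}.$$
The function $\tilde v:=(v-16s^2)_+$ vanishes outside $I$. The Dirichlet-Poincaré inequality on the components of $I$ gives
$$\int\tilde v^2-\int\dot v^2\le\Big(1-\frac{\pi^2}{|I|^2}\Big)_+s^2|I|\le2s^2(|I|-\pi)_+\le\frac\Theta2 .$$
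By (19),
$$\int v\le s|I|+4\int_{\mathbb R\setminus I}g^2\le s|I|+4\Theta+16s\le20s+\Big(4+\frac1{4s}\Big)\Theta. \tag{20}$$
Therefore $\int(v^2-\tilde v^2)\le32s^2\int v\le640s^3+\frac\Theta2$. Altogether $B\ge\frac\Theta4-480s^3$.

As $B<0$, both $\Theta$ and $-B$ are at most $Cs^3$. Then (20) gives $\int v\le Cs$, and (18) gives $s^3\le C\sum a_k^3$. □

**Theorem 5.1** *i) For $d\ge3$ there is $t_0(d)>0$ such that for $0<t\le t_0$*
$$\mathcal E(\mathbf u)\ge\frac t2+\frac12\int|\nabla'u_2|^2\quad\text{on }\mathcal F_t,\qquad\inf_{\mathcal F_t}\mathcal E=\frac t2 .$$
*The infimum is not attained, and $\sup_y\int_{B_1(y)}u_2\to0$ along every minimizing sequence.*

*ii) Let $d=2$ and $t>0$, or let $d\ge3$ and let $t$ be sufficiently large. Then $\inf_{\mathcal F_t}\mathcal E<\frac t2$, and $\liminf\,\sup_y\int_{B_1(y)}u_2>0$ along every minimizing sequence.*

Proof: Let $H(z)=\frac12(1+\sin z)$ for $|z|\le\frac\pi2$, extended by $0$ and $1$. For $a\in C_c^\infty(\mathbb R^{d-1})$ with $0\le a\le\pi$ and $\int a=t$, take $w=H(x_d)$ and $u_1=H(x_d-a(x'))$. On each line, $\ddot v+v$ equals $\frac12$ on two intervals of length $a$ and vanishes elsewhere. The integral of $v$ over each of these intervals is $\frac12(a-\sin a)$. As $\int\dot H^2=\pi/8$, we obtain
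$$\mathcal E=\frac t2+\int_{\mathbb R^{d-1}}\Big(\frac\pi8|\nabla'a|^2-\frac{a-\sin a}4\Big). \tag{21}$$
Choose $a=tR^{1-d}\zeta(x'/R)$ with a fixed $\zeta\ge0$ of integral one, and let $R\to\infty$. This shows that $\inf\mathcal E\le\frac t2$ in all cases.

i) We have $a_k\le1$ and $2+\frac2{d-1}\le3$. The Gagliardo-Nirenberg inequality in $\mathbb R^{d-1}$ gives
$$\sum_k\int a_k^3\le\sum_k\int a_k^{2+\frac2{d-1}}\le C\sum_k\|a_k\|_1^{\frac2{d-1}}\|\nabla'a_k\|_2^2\le Ct^{\frac2{d-1}}\int|\nabla'v|^2 . \tag{22}$$
For small $t$ the lower bound follows from (17), Lemma 5.1 and (22). A minimizer would satisfy $\nabla'v=0$, which is impossible since $0<\int v<\infty$. Along a minimizing sequence the right-hand side of (22) tends to zero. By Hölder's inequality the volume of $v$ in unit balls then tends to zero uniformly.

ii) For $d=2$ the positive term in the integral in (21) is of order $R^{-3}$, and the negative term is of order $R^{-2}$. So $\mathcal E<\frac t2$ for large $R$. For large $t$ in any dimension, we place a single bubble below the undisturbed film. This gives $\mathcal E=e_1(t)\le Ct^{(d-1)/d}<\frac t2$.

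By (17) we have $\mathcal E\ge\frac t2-\frac34\int v^2$. Along a minimizing sequence, $v$ is therefore bounded in $H^1\cap L^1$ and bounded away from zero in $L^2$. Lions' vanishing lemma gives the last assertion. □

**Remark 5.1** i) Dimension three is the borderline case, since there the two exponents in the first inequality of (22) coincide. We have not determined the optimal value of $t_0$.

ii) Theorem 4.1 is not claimed to be uniform as $m\to\infty$, and Theorem 5.1 is a separate statement about the flat geometry.

iii) Mixing and spreading occur for volumes of order $\varepsilon^d$. They are thus consistent with the well resolved clusters computed in [3]. They are properties of the continuous model, so refining the mesh at fixed $\varepsilon$ cannot be expected to remove them.
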